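\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{{\cal P}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\area}{\operatorname{area}}
\numberwithin{equation}{section}

\begin{document}

\title{Traveling salesman problem across dense cities: the second order term, assuming essential uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $TSP_n$ be the length of the shortest tour through $n$ uniform nodes in the unit square. The difference between $\E TSP_n$ and its leading term $\beta\sqrt n$ is known to be bounded. We prove that it converges, assuming a weak form of the conjecture of asymptotic essential uniqueness: tours whose length is within a constant of the optimum share all but $o(n)$ of their edges. We do not prove this conjecture. Under the same assumption, the limit for any convex polygon is a universal multiple of its perimeter, and prescribing entry and exit points on the boundary changes the length by a deterministic weighted distance. Still under this assumption, we determine up to $o(Nr_n)$ the length of the shortest tour across $N\to\infty$ dense, uniformly populated cities of side $r_n$, separated by gaps of at least a constant times $r_n$.

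\vspace{0.1in}\noindent\textbf{Key words:} Traveling salesman problem, dense cities, boundary term, asymptotic essential uniqueness.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60D05; Secondary: 90C27, 60K35, 49J45.
\end{abstract}

\section{Introduction}\label{intro}
Let $TSP_n$ be the length of the shortest tour through $n$ independent uniform nodes in the unit square. Beardwood et al (1959) proved that $TSP_n/\sqrt n$ converges to a constant $\beta>0$. The difference $\E TSP_n-\beta\sqrt n$ is bounded (Alexander (1994), Rhee (1994)). For a Poisson number of nodes, Rhee (1994) also showed that it stays above a positive constant, as conjectured by Karp. Recently Su (2026) proved that $TSP_n-\E TSP_n$ has a Gaussian limit. To our knowledge it is open whether $\E TSP_n-\beta\sqrt n$ converges.

This question is central to the model of Ganesan (2018), where the nodes lie in $N$ square cities of side $r_n$. For dense and well-connected cities, that paper shows that the tour length is concentrated and has order $r_n\sqrt{nN}$. Each city adds a boundary correction of order $r_n$. The places where the salesman enters and leaves it can matter by the same amount. Both effects accumulate over the cities, while the random fluctuations average out.

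In this paper we determine both effects, conditionally on one qualitative hypothesis. Let $H_n(C)$ be the largest number of edges outside the optimal tour that a tour of length at most $TSP_n+C$ can have. Our hypothesis is
\begin{equation}\label{U}
\liminf_{n\to\infty}\frac{\E H_n(C)}{n}=0\quad\text{for every }C>0.\tag{U}
\end{equation}
It follows from \emph{asymptotic essential uniqueness} in the sense of Aldous (2001), which says that changing a fraction $\delta$ of the edges increases the length by a fraction $\epsilon(\delta)>0$. The simulations of Aldous and Percus (2003) suggest that $\epsilon(\delta)$ has order $\delta^3$ for the Euclidean TSP. We have not been able to prove (\ref{U}), and both theorems below assume it.

\subsection*{Model Description}
\subsubsection*{Structure of the cities}
The cities $S_1,\ldots,S_N$ are closed $r_n\times r_n$ squares at mutual distances at least $s_n$. They need not lie on a grid.

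A \emph{network} $Z$ is a finite family of segments, with repetitions and single points allowed, and $|Z|$ is its total length. A point is \emph{odd} if an odd number of segment ends lie there, and $Z$ is \emph{closed} if it has no odd point. Connectedness refers to the union of the segments. Given constants $0\le\kappa\le\tau\le1$, the \emph{weight} of $Z$ counts length at rate $\tau$ in the interiors of the cities, at rate $\kappa$ on their boundaries and at rate $1$ elsewhere. Let $R_n$ be the infimum of the weights of the closed networks $Z$ for which $Z\cup S_1\cup\cdots\cup S_N$ is connected. The number $R_n$ is deterministic.

\subsubsection*{Nodes in the cities}
Place $n$ independent uniform nodes in the union of the cities. Let $TSPC_n$ be the length of the shortest tour through them and set $b_n=r_n\sqrt{nN}$.

\begin{Theorem}\label{thm1}
Assume (\ref{U}). There are universal constants $\sigma>0$ and $0\le\kappa\le\tau\le1$ with the following property. If
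\begin{equation}\label{cond}
N\longrightarrow\infty,\qquad \frac nN\ge2\log n\qquad\text{and}\qquad \inf_n\frac{s_n}{r_n}>0,
\end{equation}
then
\begin{equation}\label{main1}
\frac{TSPC_n-\beta b_n-R_n}{Nr_n}\longrightarrow4\sigma\quad\text{in probability.}
\end{equation}
\end{Theorem}
Thus each city is charged for its perimeter, and the intercity cost obeys a Fermat principle in which the cities have refractive index $\tau$. We do not determine the constants, and $\tau$ may be zero.

\subsection*{Unconstrained TSP}
Let $D$ be a convex polygon, let $X\subset D$ be finite and let $T(X)$ be the length of the shortest tour of $X$. Let $\Sigma$ be a list of $2k\ge2$ points of $\partial D$, not necessarily distinct. A \emph{route} with ends $\Sigma$ is a family of $k$ polygonal paths whose endpoints, taken together, form $\Sigma$, and whose interior vertices are the points of $X$, each used once. Let $T(X;\Sigma)$ be the least length of a route.

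A network \emph{fits} $\Sigma$ if its odd points are the points listed an odd number of times in $\Sigma$. Let $T^+(X;\Sigma)$ be the infimum of the lengths of the connected networks in $D$ that fit $\Sigma$ and contain $X\cup\Sigma$. Let $\|\Sigma\|$ be the infimum of the weights of the networks in $D$ that fit $\Sigma$, with $D$ as the only city.

\begin{Theorem}\label{thm2}
Assume (\ref{U}), and let ${\cal X}_n$ consist of $n$ independent uniform nodes in a convex polygon $D$. With the constants of Theorem~\ref{thm1},
\begin{equation}\label{main2}
\E T({\cal X}_n)=\beta\sqrt{n\area(D)}+\sigma\per(D)+o(1).
\end{equation}
Moreover, for every fixed $k$,
\begin{equation}\label{main3}
\E\sup_{\Sigma}\big|T({\cal X}_n;\Sigma)-T({\cal X}_n)-\|\Sigma\|\big|\longrightarrow0,
\end{equation}
where the supremum is over lists of at most $2k$ points. The same holds with $T^+({\cal X}_n;\Sigma)$ in place of $T({\cal X}_n;\Sigma)$.
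\end{Theorem}
Together with Su (2026), this gives an unconditional alternative. Either $TSP_n-\beta\sqrt n$ converges in law to a normal variable, or there are $C,c>0$ such that $\E H_n(C)\ge cn$ for all large $n$.

The main difficulty is parity. Hypothesis (\ref{U}) has no rate, and two tours that share almost all their edges need not be cheap to splice. Their loose ends must be paired along the cut, and even two loose ends can cost a fixed fraction of its length. We show that pairing can be done at cost $\tau$ per unit length. If $\tau>0$, we use rotation invariance to show that the relative parity of the tours cannot oscillate on intermediate scales. The use of subadditive interface energies and functions of bounded variation follows homogenization theory; see Ambrosio and Braides (1990).

In Section~\ref{prelim} we construct an infinite tour and define the constants. In Section~\ref{pf1} we deduce Theorem~\ref{thm1} from Theorem~\ref{thm2}, and in Section~\ref{pf2} we prove Theorem~\ref{thm2}.

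\section{Preliminary estimates}\label{prelim}
We assume (\ref{U}) from now on. Let $\cP$ be a Poisson process of intensity one in the plane, whose points we call nodes. It is ergodic under every nonzero translation. We ignore null events such as ties between tours. The constant $C$ may change from line to line.

\subsection*{Patching method}
The estimates here are classical; see Karp (1977). By Euler's theorem and the triangle inequality, $T(X)$ is at most the length of any connected closed network containing $X$. Similarly, $T(X;\Sigma)$ is at most the length of any network that fits $\Sigma$, contains $X\cup\Sigma$ and has a point of $\Sigma$ in every component. To see this, join an auxiliary vertex to the entries of $\Sigma$ and follow an Euler circuit.

Consider a network in a convex polygon $P$ whose odd points lie on $\partial P$ and whose components all meet $\partial P$. By adding each part of $\partial P$ once or twice, we can make it connected and give it any prescribed even set of odd points on $\partial P$. A tour in $P$ can be joined to $\partial P$ by a doubled segment at cost at most $\per(P)$. So for $X\subset P$ and $\Sigma\subset\partial P$,
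\begin{equation}\label{patch}
T(X)-2\per(P)\le T(X;\Sigma)\le T^+(X;\Sigma)\le T(X)+3\per(P).
\end{equation}
Let $\Gamma$ be an optimal tour or route for the nodes of a convex polygon containing $P$. Applying the same constructions to $\Gamma\cap P$, and using optimality for the upper bound, we get
\begin{equation}\label{loc}
T(\cP\cap P)-2\per(P)\le|\Gamma\cap P|\le T(\cP\cap P)+3\per(P).
\end{equation}

\subsection*{The infinite tour}
\begin{Lemma}\label{lemY}
For each square $B$ there is a random variable $Y_B$ with the following property. If $\Gamma$ is an optimal tour or route for the nodes of a convex polygon containing $B$, then all but at most $Y_B$ nodes of $B$ have the same neighbours in $\Gamma$ as in the optimal tour of $\cP\cap B$. The ratio $\epsilon(w)=\E Y_B/w^2$ depends only on the side $w$ of $B$, and $\liminf_{w\to\infty}\epsilon(w)=0$.
\end{Lemma}
\emph{Proof}: Patch the arcs of $\Gamma\cap B$ along $\partial B$, follow an Euler circuit that treats each arc as a single edge, and take shortcuts. By (\ref{loc}) this gives a tour of $\cP\cap B$ within $20w$ of the optimum. It contains every edge of $\Gamma$ joining two nodes of $B$.

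A node of $B$ with any other kind of edge is either within $\sqrt w$ of $\partial B$, or accounts for length at least $\sqrt w$ of $\Gamma\cap B$. By (\ref{loc}), the number of these nodes is bounded by a function of $\cP\cap B$ with mean $O(w^{3/2})$. Let $Y_B$ be this bound plus $2H_\nu(20)$, where $\nu$ is the number of nodes in $B$ and $H_\nu$ is computed after scaling $B$ to the unit square.

It remains to pass from fixed $n$ to $\nu$. Take $w^2=n$ and draw the samples of sizes $n$ and $\nu$ from one sequence. Let $\Xi$ be twice the sum of the distances from the extra points to the smaller sample. It is bounded in probability. Inserting or deleting the extra points changes $O(|\nu-n|)$ edges of a tour, and increases its excess over the optimum by at most $\Xi$. Applying this to a nearly optimal tour and to the optimal one gives
\[H_\nu(20)\le2H_n(20+\Xi)+C|\nu-n|.\]
Since $H_n\le n$, hypothesis (\ref{U}) gives $\liminf\E H_\nu(20)/n=0$. \qed

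\medskip
For a segment $g$, let $\Delta(g)$ be the closed square with diagonal $g$.

\begin{Lemma}\label{lemeta}
There is a graph $\eta$ on $\cP$, which is a function of $\cP$ commuting with translations and rotations, such that:\\
$(a1)$ The graph $\eta$ is a locally finite union of disjoint doubly infinite paths, with mean length $\beta$ per unit area. It satisfies (\ref{loc}) for every convex polygon, and the conclusion of Lemma~\ref{lemY} for every square.\\
$(a2)$ The mean number of components of $\eta\cap\Delta(g)$ that meet $g$ is $o(|g|)$ as $|g|\to\infty$.
\end{Lemma}
\emph{Proof of $(a1)$}: Choose $w_j$ so that $\epsilon(w_j)+w_j/w_{j+1}+1/w_j$ is summable. Let $B_j$ be independent squares of side $w_j$, with uniform orientation and with the origin uniformly placed inside. Given their relative position and the event $B_j\subset B_{j+1}$, the origin is uniform in $B_j$. Also, a bounded translation changes the law of $(B_j,B_{j+1})$ by $O(1/w_j)$ in total variation. So by Lemma~\ref{lemY} and Mecke's formula, the mean number of nodes in a fixed disc that have different neighbours in the optimal tours of $B_j$ and $B_{j+1}$ is
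\[O\big(\epsilon(w_j)+w_j/w_{j+1}+1/w_j\big).\]
By the Borel--Cantelli lemma, the neighbours of each node are eventually constant. Call the limit $\eta$.

By the zero-one law, $\eta$ depends only on $\cP$. The sequence $(B_j)$ can be coupled to agree eventually with its image under any rigid motion, so $\eta$ commutes with these motions. Optimal tours are simple closed curves, so $\eta$ has degree two, no crossings and no cycles. The conclusion of Lemma~\ref{lemY} and the upper bound in (\ref{loc}) pass to the limit, and the latter gives local finiteness. The lower bound in (\ref{loc}) follows by patching. Taking large squares in (\ref{loc}) identifies the mean length as $\beta$.

\emph{Proof of $(a2)$}: Under the Palm measure, orient the path through the origin at random. By the mass transport principle its steps form a stationary sequence, and their mean length is $\beta$. By the ergodic theorem, every path therefore has an asymptotic velocity, defined up to sign. Two paths with linearly independent velocities would intersect. Hence, if some velocity is nonzero, the velocities span a line. This line is a translation invariant function of $\cP$ and so is deterministic, contrary to rotation invariance. All velocities thus vanish. By uniform integrability, the mean diameter $d_j$ of $j$ consecutive steps is $o(j)$.

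Fix $j$ and cut each path into pieces of $j$ edges, using independent uniform offsets. The pieces have intensity $1/j$. So the mean number of pieces that meet $g$ and lie inside $\Delta(g)$ is at most $|g|d_j/j$. The crossings of a line by $\eta$ have the finite intensity $2\beta/\pi$, and every piece is bounded. Hence the crossings of $g$ whose piece leaves $\Delta(g)$ have mean number $o(|g|)$. Let $|g|\to\infty$ and then $j\to\infty$. \qed

\subsection*{Walls and banks}
A \emph{colouring} of $\eta$ is a function on $\mathbb R^2\setminus\eta$ with values in $\{0,1\}$ that changes exactly across the edges. There are two colourings. Colours are always added modulo two.

For a directed segment $g$, let $\Delta^+(g)$ be the half of $\Delta(g)$ to its left. Consider the following networks.
\begin{itemize}
\item For $m\in\{1,2\}$, the network $\eta\cap\Delta(g)$ together with $m$ copies of $g$. For $m=1$ we call it a \emph{wall}.
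\item For a colouring $\chi$, the network $\eta\cap\Delta^+(g)$ together with $g$, taken once where $\chi=1$ and twice elsewhere. We call it a \emph{bank}. It has no odd point in the interior of $g$.
\end{itemize}
Write $P$ for the square or the triangle. The \emph{terminals} are the nodes in $P$, the two ends of $g$ and the points of $\eta$ on $\partial P\setminus g$. A \emph{substitute} is a network in $P$ that has the same odd points as the original, contains all the terminals, and connects any two terminals that the original connects. Define $c_m(g)$ and $b(g,\chi)$, respectively, as the infimum of
\[|Z|-|\eta\cap P|\]
over the substitutes $Z$.

Suppose that one of these networks is part of a larger one and touches the rest only at terminals. Replacing it by a substitute preserves the odd points of the larger network. It also preserves all connections among the nodes and the points of the rest. We use this repeatedly.

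\begin{Lemma}\label{lemwall}
There are constants $\tau\le1$ and $\sigma_0\le\sigma_1$, and a colouring $\chi$ determined by $\cP$, such that for $j\in\{0,1\}$,
\begin{equation}\label{wall}
\E\,c_2(g)^+ +\E\big|c_1(g)-\tau|g|\big|+\E\big|b(g,\chi+j)-\sigma_j|g|\big|=o(|g|)
\end{equation}
as $|g|\to\infty$, uniformly in the position and direction of $g$.
\end{Lemma}
\emph{Proof}: The crossings of $\eta$ divide $g$ into gaps. Suppose that $A$ components of $\eta\cap\Delta(g)$ meet $g$. Then at most $A+1$ doubled gaps connect them to each other and to the ends of $g$. These gaps have total length at most $M(A+1)$ plus the length of all gaps longer than $M$. The crossings of a line form an ergodic process of positive intensity, so the last term has mean at most $|g|$ times a quantity that vanishes as $M\to\infty$. With $(a2)$, this bounds the first term of (\ref{wall}).

Clearly $c_1(g)\le|g|$ and $b(g,\chi)\le2|g|$. Patching a substitute along $\partial P$ and using (\ref{loc}) for $\eta$ shows that both are at least $-C|g|$. If $g$ is split into two segments, their squares lie in $\Delta(g)$ and have disjoint interiors. Substituting in each shows that $c_1$ and $b(\cdot,\chi)$ are subadditive along a line. By Kingman's theorem, $c_1(g)/|g|$ converges in $L^1$ to a constant $\tau$. The law of $c_1(g)$ depends only on $|g|$.

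For banks, apply Kingman's theorem along the positive horizontal axis to the pair formed by $\cP$ and a uniformly chosen colouring. The limit is invariant under horizontal translations. Its smaller and larger values over the two colourings are invariant functions of $\cP$, and so are constants $\sigma_0\le\sigma_1$. If they are equal, any choice of $\chi$ works.

Otherwise let $\chi[\cP]$ be the colouring that gives $\sigma_0$. It commutes with horizontal translations. For a rigid motion $h$, the two colourings $h^{-1}\chi[h\cP]$ and $\chi[\cP]$ differ by some $d(h)\in\{0,1\}$. If $h$ is a translation, then $d(h)$ is invariant under horizontal translations and hence deterministic. Therefore $d(h^2)=d(h)+d(h)=0$. Every translation is a square, so $\chi$ commutes with all translations. It follows that $d(h)$ is also translation invariant when $h$ is a rotation, and the same argument gives $d(h)=0$. So the law of $b(g,\chi+j)$ depends only on $|g|$. \qed

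\medskip
We fix this colouring $\chi$ and define
\begin{equation}\label{const}
\sigma=\sigma_0,\qquad\kappa=\min(\tau,\sigma_1-\sigma_0).
\end{equation}
We show in Section~\ref{pf2} that $\tau\ge0$ and $\sigma>0$.

\section{Proof of Theorem~\ref{thm1}}\label{pf1}
We use Theorem~\ref{thm2}, whose proof does not depend on this section. Write $r=r_n$. Let $X_l$ be the set of nodes in $S_l$, let $N_l$ be its size and put $T_l=T(X_l)$. The probability that some city is empty is at most $Ne^{-n/N}\le1/n$.

Fix $k$. Let $G_l$ be the supremum of
\begin{equation}\label{dev}
\big|T(X_l;\Sigma)-T_l-\|\Sigma\|\big|+\big|T^+(X_l;\Sigma)-T_l-\|\Sigma\|\big|
\end{equation}
over the lists $\Sigma\subset\partial S_l$ of at most $2k$ points. By (\ref{patch}), the quantity (\ref{dev}) is at most $Cr$ for lists of any size. Since $N_l\to\infty$ in probability, (\ref{main3}) and scaling give $\E G_l=o(r)$.

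\begin{Lemma}\label{lemapprox}
If no city is empty, then
\[\Big|TSPC_n-\sum_lT_l-R_n\Big|\le\sum_lG_l+\frac{CNr}{k}+r,\]
where $C$ depends only on $\inf_n s_n/r_n$.
\end{Lemma}
\emph{Proof}: A connected multigraph on $N$ vertices with even degrees contains a spanning one with the same properties and at most $2N$ edges. Indeed, fix a spanning tree and delete cycles from the remaining edges until they form a forest. We call this \emph{thinning}.

For the lower bound, cut the optimal tour at the city boundaries. In $S_l$ we get a route, with ends $\Sigma_l$, say. Outside we get $J$ segments of total length $O$, each joining two different cities. By (\ref{patch}),
\[TSPC_n\ge O+\sum_lT(X_l;\Sigma_l)\ge O+\sum_lT_l-CNr.\]
Thinning the outside segments and using (\ref{patch}) again gives
\[TSPC_n\le O-(J-2N)s_n+\sum_lT_l+CNr.\]
Hence $J\le CN$, and at most $CN/k$ of the lists have more than $2k$ points. The outside segments, together with networks fitting the lists $\Sigma_l$, are admissible in the definition of $R_n$. So $R_n\le O+\sum_l\|\Sigma_l\|$, and the lower bound follows.

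For the upper bound, take an admissible network of weight at most $R_n+r$. Contract each city to a point and follow an Euler circuit. This splits the outside part into paths between city boundaries. Replace each path that returns to its own city by the chord, which does not increase the weight. There remain $J$ paths between different cities, of total length $O$ and with ends $\Sigma_l$, and
\[O+\sum_l\|\Sigma_l\|\le R_n+r.\]
Thinning gives $R_n\le O-(J-2N)s_n+CNr$, so again $J\le CN$. These paths and the connected networks defining $T^+(X_l;\Sigma_l)$ form a connected closed network containing all the nodes. Thus $TSPC_n\le O+\sum_lT^+(X_l;\Sigma_l)$, and the upper bound follows. \qed

\medskip
\emph{Proof of (\ref{main1})}: Given the counts $N_l$, the lengths $T_l$ are independent and have variances at most $Cr^2$ (Steele (1981)). By (\ref{main2}) their conditional means are $r(\beta\sqrt{N_l}+4\sigma+a(N_l))$, where $a$ is bounded and tends to zero. With $m=n/N$ we have
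\[\sqrt{nN}-\sum_l\sqrt{N_l}=\frac1{2\sqrt m}\sum_l\big(\sqrt{N_l}-\sqrt m\big)^2,\]
and the right side has mean at most $N/(2\sqrt m)$. Therefore
\[\E\Big|\sum_lT_l-\beta b_n-4\sigma Nr\Big|=o(Nr).\]
Apply Lemma~\ref{lemapprox}, and let $n\to\infty$ and then $k\to\infty$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{pf2}
Fix $D$ and $\Sigma$, on which constants may now depend. Write $D^\circ$ for the interior of $D$ and put $Q=LD$. Our main task is to show that, as $L\to\infty$,
\begin{equation}\label{goal}
\frac{T(\cP\cap Q;L\Sigma)-|\eta\cap Q|}{L}\longrightarrow\sigma\per(D)+\|\Sigma\|
\end{equation}
in probability, and that the same holds for $T^+$. By (\ref{patch}) and (\ref{loc}) both ratios are bounded, so the convergence will also hold in $L^1$. It suffices to prove the upper bound for $T^+$ and the lower bound for $T$.

Fix a function $p:\partial D\to\{0,1\}$ that jumps exactly at the points listed an odd number of times in $\Sigma$. We use the same letter for its dilation to $\partial Q$. For a finite union of polygons $F\subset D$, the network
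\begin{equation}\label{netF}
(\partial F\cap D^\circ)\cup\{z\in\partial D:\ind_F(z)\ne p(z)\}
\end{equation}
fits $\Sigma$. Conversely, every network in $D$ that fits $\Sigma$ has this form after its multiplicities are reduced modulo two.

\subsection*{Upper bound}
Given $F$, take $\eta\cap Q$ and add $L(\partial F\cap D^\circ)$. Then add $\partial Q$, once where $\chi+\ind_{LF}\ne p$ and twice elsewhere. This network fits $L\Sigma$, and the component of $\partial Q$ contains all the nodes.

Cover all of $(\partial F\cap D^\circ)\cup\partial D$, except a part of length $\epsilon$, by finitely many short segments that avoid $\Sigma$ and the vertices. We can do this so that their squares, or their inward triangles for boundary segments, lie in $D$, are disjoint and meet no other added segment. After dilation, each of these regions contains a wall or a bank. Replace them by nearly optimal substitutes and keep the component containing the nodes. By Lemma~\ref{lemwall}, with probability tending to one, the ratio in (\ref{goal}) for $T^+$ is at most
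\begin{equation}\label{upper}
\sigma\per(D)+\tau|\partial F\cap D^\circ|+(\sigma_1-\sigma_0)\int_{\partial D}|\ind_F-p|+C\epsilon.
\end{equation}

The ratio is bounded below and $|\partial F\cap D^\circ|$ can be arbitrarily large. Hence $\tau\ge0$. If $\tau<\sigma_1-\sigma_0$, the boundary parts of (\ref{netF}) can be pushed slightly into $D^\circ$, where they are charged at rate $\tau=\kappa$. So in all cases the infimum of (\ref{upper}) over $F$ and $\epsilon$ is $\sigma\per(D)+\|\Sigma\|$. \qed

\subsection*{Comparing a route with the infinite tour}
Let $\Gamma$ be an optimal route for $\cP\cap Q$ with ends $L\Sigma$. Give each path that contains no node a slight random bend into the interior, adding at most $1$ to the total length. Then $\Gamma$ meets $\partial Q$ only at $L\Sigma$. Let $\chi_\Gamma$ be the colouring of $Q\setminus\Gamma$ with boundary values $p$. Define the relative colour and the excess length by
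\[q=\chi+\chi_\Gamma\in\{0,1\},\qquad\mu(A)=|\Gamma\cap A|-|\eta\cap A|.\]
Their rescalings to $D$ are $q_L(z)=q(Lz)$ and $\mu_L(A)=\mu(LA)/L$. Each bent path has length at most $\per(P)$ in a convex polygon $P$. So (\ref{loc}) gives
\begin{equation}\label{mub}
|\mu_L(P)|\le C\per(P)\quad\text{for all convex polygons }P\subset D.
\end{equation}

Let $\Omega$ be the part of $Q$ covered by the edges that belong to exactly one of $\Gamma$ and $\eta$. The function $q$ changes only across $\Omega$, and $\mu$ has total variation $|\Omega|$.

\begin{Lemma}\label{lemagree}
There is $\ell=\ell(L)\to\infty$ with $\ell=o(L)$ such that
\[\ell\,\E|\Omega|+\E\area(\Omega^+)=o(L^2),\]
where $\Omega^+$ is the $20\ell$-neighbourhood of $\Omega$.
\end{Lemma}
\emph{Proof}: Tile $Q$, apart from a boundary layer, by squares of a fixed side $w$ with $\epsilon(w)$ small. Lemma~\ref{lemY} and $(a1)$ show that the nodes with different neighbours in $\Gamma$ and $\eta$ have mean number $o(L^2)$.

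Assign to each node half the length of its two edges in $\eta$. This quantity is integrable under the Palm measure, with mean $\beta$. So the exceptional nodes carry mean length $o(L^2)$, and the common edges have mean length at least $\beta\area(Q)-o(L^2)$. Since $|\Gamma|\le|\eta\cap Q|+CL$, we get $\E|\Omega|=o(L^2)$. Only $O(L)$ edges of $\eta$ cross $\partial Q$ on average, so $\Omega$ consists of $o(L^2)$ segments on average. This proves the estimate for every fixed $\ell$, and hence for $\ell$ growing slowly enough. \qed

\medskip
We will paste $\Gamma$ inside a polygon $U$ to $\eta$ outside it. This creates odd points exactly where $q$ changes along $\partial U$. For either $\theta\in\{0,1\}$, they are removed by adding $\partial U$ once where $q\ne\theta$ and twice elsewhere.

To reduce the cost, we divide most of $\partial U$ into \emph{steps} $g$ of length between $\ell$ and $2\ell$. Their squares $\Delta(g)$ will lie in $Q$, have disjoint interiors and meet the other added segments only at the ends of $g$. If $\Delta(g)$ misses $\Omega$, the pasted network in $\Delta(g)$ is $\eta$ together with one or two copies of $g$, and we replace it by a substitute. Otherwise we leave it alone. In both cases the cost of the step is at most $\tau$ times the length of its part that was added once, plus
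\begin{equation}\label{err}
err(g)=c_2(g)^+ +\big|c_1(g)-\tau|g|\big|+2|g|\,\ind(\Delta(g)\cap\Omega\ne\emptyset).
\end{equation}

\begin{Lemma}\label{lemint}
For every compact $K\subset D^\circ$ and unit vector $e$,
\begin{equation}\label{cal}
\sup_\psi\left(\tau\Big|\int q_L\,\partial_e\psi\,dz\Big|-\int\psi\,d\mu_L\right)\longrightarrow0
\end{equation}
in probability, where the supremum is over all $1$-Lipschitz $\psi\ge0$ supported in $K$.
\end{Lemma}
\emph{Proof}: We insert a thin lens of $\Gamma$ into a long wall, and use the fact that the wall cannot be improved. By a partition of unity, we may suppose that $e$ is vertical and that $LK$ is a rectangle $I\times J$. Enlarge $I$ by at most $2\ell$ so that its ends lie in $\ell\mathbb Z$. Put $\Psi(z)=L\psi(z/L)$ and fix $\lambda\in(0,1/2)$.

For $y\in J$, let $f_y(x)$ be the unique solution $v$ of
\[v-\lambda\Psi(x,v)=y.\]
The function $f_y\ge y$ is $2\lambda$-Lipschitz and equals $y$ at both ends of $I$. Choose a polygonal function $h_y$ with slopes $\pm2\lambda$ and vertices in the lattice $\ell\mathbb Z\times2\lambda\ell\mathbb Z$, such that
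\[f_y+4\ell\le h_y\le f_y+8\ell.\]
To obtain it, step upwards when below $f_y+6\ell$ and downwards otherwise. Let $U_y$ be the region over $I$ between height $y$ and the graph of $h_y$. Divide its base and its top into steps of horizontal extent $\ell$. Let $g_y$ be the base extended by $10\ell$ at each end. This segment does not depend on $\psi$. The squares of the steps lie in $\Delta(g_y)$ and, for large $L$, satisfy the requirements stated before (\ref{err}).

Fix $\theta\in\{0,1\}$. In $\Delta(g_y)$, take $\Gamma$ inside $U_y$ and $\eta$ outside. Add the base once where $q\ne\theta$ and twice elsewhere. Add the rest of $\partial U_y$ once where $q=\theta$ and twice elsewhere. Add the two extensions of the base once. The odd points are now those of the wall along $g_y$.

Every node of $U_y$ is connected to $\partial U_y$ along $\Gamma$. Every other terminal on an arc of $\eta\cap\Delta(g_y)$ that meets $U_y\cup g_y$ is connected to $\partial U_y\cup g_y$ along that arc. The remaining arcs are unchanged. So this network is a substitute for the wall. After substituting at the steps, we get
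\begin{align*}
c_1(g_y)\le{}&\mu(U_y)+\tau\int_I\big[\ind(q(x,y)\ne\theta)+\ind(q(x,h_y(x))=\theta)\big]dx\\
&+C\lambda^2L+C\ell+\sum_g err(g).
\end{align*}
The term $C\lambda^2L$ is the extra length of the sloping top. It is of second order in $\lambda$ because $\tau$ does not depend on the direction. Choosing the better value of $\theta$ gives
\begin{equation}\label{lens}
\tau\Big|\int_I\big[q(x,h_y(x))-q(x,y)\big]dx\Big|\le\mu(U_y)+C\lambda^2L+{\cal E}_y,
\end{equation}
where ${\cal E}_y=\big|c_1(g_y)-\tau|g_y|\big|+C\ell+\sum_g err(g)$.

We integrate (\ref{lens}) over $y\in J$. A point $z$ lies in $U_y$ for a set of $y$ of measure $\lambda\Psi(z)+O(\ell)$. Hence
\[\int_J\mu(U_y)\,dy=\lambda\int\Psi\,d\mu+O(\ell|\Omega|).\]
Next, $q(x,h_y(x))=q(x,f_y(x))$ unless $(x,f_y(x))\in\Omega^+$. The change of variable $y=v-\lambda\Psi(x,v)$ maps $J$ onto itself, so
\[\int_J\int_I\big[q(x,h_y(x))-q(x,y)\big]dx\,dy=-\lambda\int q\,\partial_e\Psi\,dz+O(\area(\Omega^+)).\]

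Finally we bound $\int_J{\cal E}_y\,dy$ by a variable that does not depend on $\psi$. The base steps are deterministic. The top steps belong to a fixed family of $O_\lambda(L^2/\ell^2)$ lattice edges, and each of these is used for a set of $y$ of measure $O(\ell)$. At most $O_\lambda(\area(\Omega^+)/\ell^2)$ of their squares meet $\Omega$. By Lemmas~\ref{lemwall} and~\ref{lemagree}, the resulting bound has mean $o(L^2)$.

Dividing by $\lambda L^2$, we find that the supremum in (\ref{cal}) is at most $C\lambda$ plus a variable tending to zero in $L^1$. The supremum is nonnegative and $\lambda$ is arbitrary. \qed

\medskip
Near a side of $D$, use coordinates $(x,t)$, where $t$ is the distance to that side.

\begin{Lemma}\label{lemlayer}
Let $I$ be a closed interval in a side of $D$ that avoids $\Sigma$, and suppose that $I\times(0,3\delta]\subset D^\circ$. For both $\theta\in\{0,1\}$,
\begin{align*}
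\frac1\delta\int_\delta^{2\delta}\mu_L(I\times[0,t])\,dt\ge{}&\int_I(\sigma+\kappa|\theta-p|)\,dx\\
&-\frac\tau\delta\int_\delta^{2\delta}\!\!\int_I|q_L(x,t)-\theta|\,dx\,dt-C\delta-o(1),
\end{align*}
where the last term tends to zero in probability as $L\to\infty$.
\end{Lemma}
\emph{Proof}: Let $U=L(I\times[0,t])$. Let $g$ be $LI$ extended by $3\delta L$ at each end, directed so that $U\subset\Delta^+(g)$. The function $p$ is constant on $I$, and we put $\chi'=\chi+\theta+p$.

In $\Delta^+(g)$ take $\Gamma$ inside $U$ and $\eta$ outside. Add the three inner sides of $U$, once where $q\ne\theta$ and twice elsewhere. Add the two extensions of $LI$, once where $\chi'=1$ and twice elsewhere. At each end of $LI$, the conditions $q\ne\theta$ and $\chi'=1$ are equivalent, so that point is not odd. The connectivity argument of Lemma~\ref{lemint} applies, because $\Gamma$ can leave $U$ only through its inner sides. So we have a substitute for the bank along $g$ with colouring $\chi'$.

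Divide the top of $U$ into steps and substitute there. This gives
\[b(g,\chi')\le\mu(U)+\tau L\int_I|q_L(x,t)-\theta|\,dx+C\delta L+\sum_{g'}err(g').\]
By Lemmas~\ref{lemwall} and~\ref{lemagree}, the average of the last sum over $t$ has mean $o(L)$. Also $b(g,\chi')/|g|$ converges in probability to $\sigma_{\theta+p}\ge\sigma+\kappa|\theta-p|$. \qed

\subsection*{Lower bound}
Every sequence $L\to\infty$ has a subsequence along which the errors in Lemmas~\ref{lemint} and~\ref{lemlayer} tend to zero almost surely, for countably many prescribed choices of $K$, $e$, $I$ and $\delta$. We take an exhausting family of compact sets, and dense families of the other parameters. Fix such an outcome. It suffices to prove
\begin{equation}\label{lower}
\liminf\mu_L(D)\ge\sigma\per(D)+\|\Sigma\|.
\end{equation}
Pass to a further subsequence that realizes the lower limit, and along which $q_L$ converges weak-$*$ in $L^\infty(D)$ to a function $u$ with values in $[0,1]$.

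Let $D_t$ be the convex polygon of points of $D$ at distance at least $t$ from $\partial D$, and put $\psi_\delta=\delta^{-1}\int_\delta^{2\delta}\ind_{D_t}\,dt$. This function is Lipschitz, and $|\int\psi_\delta\,d\mu_L|\le C$ by (\ref{mub}). We use standard facts on functions of bounded variation from Ambrosio et al (2000, Chapter 3). If $\tau>0$, we have the following properties.\\
$(b1)$ The function $u$ has finite total variation $V(u)$ in $D^\circ$, and
\[\liminf_{\delta\to0}\liminf_L\int\psi_\delta\,d\mu_L\ge\tau V(u).\]
$(b2)$ Almost everywhere, $u\in\{0,1\}$.

\medskip
\emph{Proof of $(b1)$}: By homogeneity, (\ref{cal}) holds with any fixed bound on the Lipschitz constant. Take finitely many directions $e_i$ and Lipschitz functions $\phi_i\ge0$ with $\sum_i\phi_i\le\psi_\delta$. Apply (\ref{cal}) to each $\phi_i$ and to $\psi_\delta-\sum_i\phi_i$. This gives
\[\tau\sum_i\Big|\int u\,\partial_{e_i}\phi_i\,dz\Big|\le\liminf_L\int\psi_\delta\,d\mu_L\le C.\]
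So the derivative of $u$ is a finite measure. The supremum of the sum on the left is the integral of $\psi_\delta$ against its variation, which tends to $V(u)$.

\emph{Proof of $(b2)$}: Let $\phi_L$ be uniformly Lipschitz functions, supported in a fixed $D_{2\delta}$, that tend to zero uniformly. Apply (\ref{cal}) to $\phi_L^\pm$ and to $\epsilon\psi_\delta-\phi_L^\pm$, which is nonnegative for large $L$. We get
\[\tau\Big|\int q_L\,\partial_e\phi_L^\pm\,dz\Big|\le\epsilon\int\psi_\delta\,d\mu_L+o(1)\le C\epsilon+o(1).\]
Since $\epsilon$ is arbitrary,
\begin{equation}\label{null}
\int q_L\,\nabla\phi_L\,dz\longrightarrow0.
\end{equation}

Let $W_L$ be the convolution of $(q_L-u)\ind_D$ with $z/(2\pi|z|^2)$. Then $\operatorname{div}W_L=q_L-u$ in $D^\circ$, and $\nabla W_L$ is bounded in $L^2$ by Plancherel's theorem. The fields $W_L$ are equicontinuous and tend to zero pointwise. Hence $m_L=\sup_D|W_L|\to0$.

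We now use Lipschitz truncation (Acerbi and Fusco (1984)): a function $W\in H^1(\mathbb R^2)$ agrees with an $M$-Lipschitz function outside a set of measure at most $C\|\nabla W\|_2^2/M^2$. Apply this to the components of $W_L$, cut off outside $D$, and restrict the values of the results to $[-m_L,m_L]$ by clipping. We obtain fields $W_L'$ with $M$-Lipschitz components that tend to zero uniformly. On $D$ they agree with $W_L$, together with their gradients, outside a set of measure $C/M^2$.

For smooth $\phi\ge0$ with compact support in $D^\circ$, (\ref{null}) gives
\[o(1)=\int q_L\operatorname{div}(\phi W_L')\,dz=\int\phi\,q_L(q_L-u)\,dz+O(1/M)+o(1).\]
Since $q_L^2=q_L$, the last integral tends to $\int\phi\,u(1-u)\,dz$. Letting $M\to\infty$ proves $(b2)$. \qed

\medskip
\emph{Proof of (\ref{lower})}: Divide $\partial D$ into finitely many intervals, with the corners and the points of $\Sigma$ among the division points. Let $\theta:\partial D\to\{0,1\}$ be constant on each interval. Shorten each interval at both ends by a large constant times $\delta$. For $t\in[\delta,2\delta]$, the frame $D\setminus D_t$ is the union of the rectangles $I\times[0,t]$ over the shortened intervals and a bounded number of convex polygons of perimeter $O(\delta)$. By (\ref{mub}),
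\begin{equation}\label{split}
\mu_L(D)=\int\psi_\delta\,d\mu_L+\sum_I\frac1\delta\int_\delta^{2\delta}\mu_L(I\times[0,t])\,dt+O(\delta),
\end{equation}
where the last term depends on the division. We let $L\to\infty$ and then $\delta\to0$.

If $\tau=0$, the first term has nonnegative lower limit by Lemma~\ref{lemint}, and the sum contributes at least $\sigma\per(D)$ by Lemma~\ref{lemlayer}. Since $\|\Sigma\|=0$ in this case, (\ref{lower}) follows.

If $\tau>0$, then $u$ has a trace $u^*$ on $\partial D$ by $(b1)$. Lemma~\ref{lemlayer}, $(b1)$ and (\ref{split}) give
\[\liminf\mu_L(D)\ge\sigma\per(D)+\tau V(u)+\kappa\int_{\partial D}|\theta-p|-\tau\int_{\partial D}|u^*-\theta|.\]
By $(b2)$ the trace takes values in $\{0,1\}$, so we may let $\theta\to u^*$ in $L^1(\partial D)$. It remains to check that
\begin{equation}\label{coarea}
\tau V(u)+\kappa\int_{\partial D}|u^*-p|\ge\|\Sigma\|.
\end{equation}
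There are continuous piecewise linear functions $v:D\to[0,1]$ that converge to $u$ in $L^1$ with $V(v)\to V(u)$, and their traces then converge in $L^1$ as well. For such a $v$, the coarea formula shows that the left side of (\ref{coarea}) is the average over $s\in(0,1)$ of the weight of (\ref{netF}) with $F=\{v\ge s\}$. Each of these weights is at least $\|\Sigma\|$. This proves (\ref{coarea}), and with it (\ref{lower}) and (\ref{goal}). \qed

\subsection*{De-Poissonization}
We use the Tauberian theorem for Borel summability (Hardy (1949, Chapter IX)). It states that if $a_{n+1}-a_n=O(n^{-1/2})$ and $\sum_ne^{-t}t^na_n/n!\to a$ as $t\to\infty$, then $a_n\to a$.

Scaling $\cP\cap Q$ by $1/L$ gives ${\cal X}_\nu$, where $\nu$ is Poisson with mean $t=L^2\area(D)$. Also $\E|\eta\cap Q|/L=\beta\sqrt{t\area(D)}$. For a list $\Sigma=(z,z)$ we have $\|\Sigma\|=0$, and $T(X;\Sigma)$ differs from $T(X)$ by at most twice the distance from $z$ to $X$. So (\ref{goal}) gives
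\begin{equation}\label{poi}
\E T({\cal X}_\nu)-\beta\sqrt{t\area(D)}\longrightarrow\sigma\per(D).
\end{equation}
For the unit square, Rhee (1994) proved that the left side exceeds a positive constant for all large $t$. Hence $\sigma>0$. Subtracting two instances of (\ref{goal}), we also get, for every fixed $\Sigma$,
\begin{equation}\label{poi2}
\E\big|T({\cal X}_\nu;\Sigma)-T({\cal X}_\nu)-\|\Sigma\|\big|\longrightarrow0,
\end{equation}
and the same for $T^+$.

Adding a node increases each of $T(X)$, $T(X;\Sigma)$ and $T^+(X;\Sigma)$ by an amount between zero and twice its distance to $X$. For $X={\cal X}_n$ this distance has mean $O(n^{-1/2})$. So the Tauberian condition holds for
\[a_n=\E T({\cal X}_n)-\beta\sqrt{n\area(D)}\quad\text{and}\quad a_n=\E\big|T({\cal X}_n;\Sigma)-T({\cal X}_n)-\|\Sigma\|\big|,\]
and for the analogue with $T^+$. Since $\E\sqrt\nu=\sqrt t+o(1)$, (\ref{poi}) gives (\ref{main2}). Likewise (\ref{poi2}) gives (\ref{main3}) for each fixed list.

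Finally, moving an entry of $\Sigma$ by a distance $d$ changes each of $T(X;\Sigma)$, $T^+(X;\Sigma)$ and $\|\Sigma\|$ by at most $d$. A finite net of lists therefore gives the uniform statement (\ref{main3}). \qed

\end{document}
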